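# The Sharp Error Exponent of Score-based Transport Modeling for Mean-Field Fokker-Planck Equations with Bounded Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a bounded mean field interaction can amplify the training error of score-based transport modeling, in continuous time and with nondegenerate diffusion. Let $\kappa$ be the size of the kernel relative to the noise. In any dimension and for any Lipschitz external drift, the Kullback-Leibler (KL) error at time $T$ is at most $3e^{\kappa^2T/\pi}$ times the score-matching loss. This factor cannot be lowered below $\frac14e^{\kappa^2T/\pi}$. The usual argument through Pinsker's inequality gives the exponent $\kappa^2/2$. For score errors bounded uniformly in space, we find the worst-case error exactly.

The same exponent governs the underlying system of $N$ diffusing particles with i.i.d. initial positions. Its KL divergence from the mean field product law is at most an absolute constant times $e^{\kappa^2T/\pi}$. Propagation of chaos therefore holds whenever $(\pi/\kappa^2)\log N-T\to\infty$, and an example shows that it can fail at $T=(\pi/\kappa^2)\log N-O(1)$.

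## 1. Introduction

The mean-field Fokker-Planck equation on $\mathbb R^d$,

$$
\partial_t\rho^\star_t=-\nabla\cdot\big(b_t(x,\rho^\star_t)\rho^\star_t-D_t(x)\nabla\rho^\star_t\big),\qquad b_t(x,\mu)=f_t(x)-\int K(x,y)\,\mu(dy),\tag{MFPE}
$$

is the large-$N$ limit of the particle system

$$
dX^i_t=\big(b_t(X^i_t,\mu^N_t)+\nabla\cdot D_t(X^i_t)\big)dt+\sqrt2\,\sigma_t(X^i_t)\,dW^i_t,\qquad \mu^N_t=\frac1N\sum_{j=1}^N\delta_{X^j_t}.\tag{1}
$$

Here $\sigma_t=D_t^{1/2}$, and the $X_0^i$ are independent with law $\rho_0^\star$.

Lu, Wu and Xiang (2023) proposed mean field score-based transport modeling (MSBTM), which makes two approximations. It replaces the $Nd$-dimensional problem (1) by (MFPE). It then replaces the score in (MFPE) by a learned function. The interaction feeds both errors back into the dynamics. We ask how small the loss must be, and how large $N$ must be, to reach a given time $T$.

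In this paper, we answer both questions for bounded kernels and uniformly elliptic diffusion. When $D_t=D_0I$, one may take $\kappa=\|K\|_\infty/\sqrt{D_0}$. Both answers are governed by

$$\gamma=\kappa^2/\pi .$$

In the worst case, a loss $\mathcal L$ is sufficient until time $\gamma^{-1}\log(1/\mathcal L)$, and $N$ particles are sufficient until time $\gamma^{-1}\log N$. Both times are sharp up to an additive $O(1/\gamma)$.

The upper bounds rest on two observations. First, the feedback through a bounded kernel can never separate two laws faster than a Gaussian shift does, and this is strictly slower than Pinsker's inequality allows. Second, the field created by half of the particles in (1) generates a random approximate solution of (MFPE) whose expected loss is $O((1+\gamma t)^2/N)$. The estimate for the loss then passes to the particles with no change in the exponent. The lower bounds come from a harmonic trap with a sign interaction.

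### Related Works

**Score-based transport modeling.** Deterministic solvers with a learned score are due to Maoutsa et al. (2020) and Boffi and Vanden-Eijnden (2023). Without interaction, the latter bound the KL error by the loss with a constant independent of $T$. Lu et al. (2023) state a bound on the time derivative of the KL error for (MFPE), which we discuss in Section 2.4. Horres et al. (2026) prove a Wasserstein bound of Grönwall type under Lipschitz assumptions.

**Stability of mean-field equations.** For bounded kernels, the standard method combines an entropy estimate with the inequalities of Pinsker and Grönwall (Bogachev et al., 2016; Lacker, 2018). The closest result to our Proposition 1 is that of Shen and Wang (2023), who control the KL error by a loss of the same kind. With optimized constants, the Pinsker method gives the exponent $\kappa^2/2$. We know of no earlier determination of the optimal exponent.

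Our replacement for Pinsker's inequality, Lemma 1, is not new in substance. It is a continuous-time form of the composition rule for Gaussian differential privacy (Dong et al., 2022), and is related to the comparison theorem of Hajek (1985).

**Propagation of chaos.** Jabin and Wang (2016, 2018) bound the relative entropy of all $N$ particles by $O(e^{CT})$ using exponential moments, a device that we also use. Lacker (2023) obtains the optimal order $(j/N)^2$ for $j$ particles at a fixed time; see also Hess-Childs and Rowan (2025) and Arnese and Lacker (2026). In our normalization, his Corollary 2.6 has an unoptimized factor $e^{6\kappa^2T}$, so it is informative until about $\log N/(3\kappa^2)$. We obtain the optimal growth in $T$, with the weaker order $j/N$ for marginals.

Deducing chaos from stability of the limit is a theme of Mischler and Mouhot (2013), who use differentiability of the limit flow. Our comparison with a mixture of product laws is in the spirit of Diaconis and Freedman (1980). Systems with one-way interaction are studied by Wang and Zhao (2026).

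## 2. Methodology

### 2.1 Preliminaries and assumptions

Fix $\kappa,T>0$ and put $\gamma=\kappa^2/\pi$. A *problem* consists of a dimension $d$, an initial law $\rho_0^\star$, and coefficients satisfying the following on $[0,T]$.

**(H.1)** The functions $f$, $\sigma$ and $\nabla\cdot D$ are continuous, and Lipschitz in $x$ uniformly in $t$. The matrices $\sigma$ and $\sigma^{-1}$ are bounded. The kernel $K$ is bounded and Borel.

**(H.2)** The kernel $k_t(x,y)=-\sigma_t(x)^{-1}K(x,y)$ satisfies $|k_t(x,y)-k_t(x,y')|\le2\kappa$ for all $t,x,y,y'$.

No constant below depends on the bounds in (H.1). Under these assumptions, (1) and the McKean-Vlasov diffusion associated with (MFPE) exist and are unique in law, by Girsanov's theorem and the usual contraction argument (see Lacker, 2018). Their laws on paths over $[0,T]$ are denoted by $P^N$ and $P_\star$. The time-$t$ marginal of $P^N$ is $\rho^N_t$.

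We write $\|\cdot\|_1$ for the total variation norm, which is the $L^1$ norm for densities. With $\Phi$ the standard normal distribution function, set

$$
[u]_t=\Big(\int_0^tu(r)^2dr\Big)^{1/2},\qquad \Delta(z)=\|\mathcal N(z,1)-\mathcal N(0,1)\|_1=4\Phi(z/2)-2\quad(z\ge0).
$$

Note that $0<\Delta'\le\sqrt{2/\pi}$.

A weakly continuous curve of probability measures $\rho_t$ is an *approximate solution with residual* $\beta$ if it solves

$$
\partial_t\rho_t=-\nabla\cdot\big((b_t(x,\rho_t)+\sigma_t\beta_t)\rho_t-D_t\nabla\rho_t\big)\tag{2}
$$

in the weak sense and has finite *loss*

$$
\mathcal L(t)=4\,\mathrm{KL}(\rho_0\|\rho_0^\star)+\int_0^t\!\!\int|\beta_r|^2\,d\rho_r\,dr.\tag{3}
$$

Given a score model $s_t$, an *MSBTM solution* is a weakly continuous curve of positive densities, $C^1$ in $x$, that solves

$$
\partial_t\rho_t=-\nabla\cdot\big((b_t(x,\rho_t)-D_ts_t)\rho_t\big),\qquad\rho_0=\rho_0^\star.\tag{TE}
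$$

It satisfies (2) with $\beta_t=\sigma_t(\nabla\log\rho_t-s_t)$. In this case (3) is the score-matching loss, which we assume to be finite.

### 2.2 Amplification of the score-matching loss

**Proposition 1 (Sharp amplification).**

(i) *Under (H.1) and (H.2), every approximate solution, and in particular every MSBTM solution, satisfies*

$$
\mathrm{KL}(\rho_T\|\rho_T^\star)\le3e^{\gamma T}\mathcal L(T).\tag{4}
$$

(ii) *Let $\ell,q>0$ satisfy $2qe^q<\ell e^{\gamma T}$. There are a problem with $d=1$, $D=1$ and an MSBTM solution with affine score such that*

$$
\mathcal L(T)=\ell,\qquad \mathrm{KL}(\rho_T\|\rho^\star_T)\ge q/2,\qquad\|\rho_T-\rho^\star_T\|_1\ge\Delta(\sqrt q).
$$

*Consequently, the supremum of $\mathrm{KL}(\rho_T\|\rho_T^\star)/\mathcal L(T)$ over all problems and all MSBTM solutions with positive loss lies between $\frac14e^{\gamma T}$ and $3e^{\gamma T}$.*

Thus the error is small whenever $\mathcal Le^{\gamma T}$ is small. When $\mathcal Le^{\gamma T}$ is large, the computed and exact densities can be almost mutually singular. If the score error is measured uniformly in space, the worst case can be found exactly.

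**Proposition 2 (Exact worst case).** *Let $\epsilon:[0,T]\to(0,\infty)$ be smooth, and let $z\ge0$ be the unique continuous solution of*

$$
z(t)^2=\frac12\int_0^t\big(\epsilon(r)+\kappa\Delta(z(r))\big)^2dr.\tag{5}
$$

*Over all problems and all MSBTM solutions with $\sup_x|\sigma_t(s_t-\nabla\log\rho_t)|\le\epsilon(t)$ on $[0,T]$,*

$$
\sup\|\rho_T-\rho^\star_T\|_1=\Delta(z(T)),\qquad\sup\mathrm{KL}(\rho_T\|\rho^\star_T)=\tfrac12z(T)^2 .
$$

The proofs are given in Appendices A.3 and A.4.

### 2.3 Error of the mean field approximation

**Proposition 3 (Sharp time scale for propagation of chaos).** *There are absolute constants $C,c>0$ with the following properties.*

(i) *Under (H.1) and (H.2), for every $N\ge1$,*

$$
\mathrm{KL}(P^N\|P_\star^{\otimes N})\le C\,(e^{\gamma T}-1).\tag{6}
$$

(ii) *For each $\kappa$ there is one time-independent problem, with $d=1$, $D=1$ and stationary $\rho^\star$, such that*

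$$
\mathrm{KL}\big(\rho_T^N\|(\rho_T^\star)^{\otimes N}\big)\ge c\,e^{\gamma T}-\log2\qquad\text{whenever }e^{\gamma T}\le cN.\tag{7}
$$

*At $T_N=\gamma^{-1}\log(cN)$, the law of $(X^1_{T_N},X^2_{T_N})$ does not converge weakly to $\rho^\star\otimes\rho^\star$ as $N\to\infty$.*

**Remark.** By subadditivity of entropy, (6) bounds the KL divergence for any $j$ particles by $2C(j/N)e^{\gamma T}$. Together with (4) and Pinsker's inequality, this gives

$$
\|\rho_T-\mathrm{Law}(X^1_T)\|_1\le C'e^{\gamma T/2}\big(\mathcal L(T)^{1/2}+N^{-1/2}\big)
$$

with an absolute constant $C'$. This is the total error of MSBTM as a description of one particle in (1).

The proof is given in Appendix A.5.

### 2.4 Smooth coefficients and convolution kernels

The examples behind Propositions 1–3 have an unbounded drift and a discontinuous kernel that is not translation invariant. None of these features is needed for the exponent.

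**Proposition 4.** *Consider either of the following classes of time-independent problems with $D=I$, smooth coefficients and $|K|\le\kappa$:*

(a) *$d=1$, $f$ is bounded, and $\rho^\star$ is stationary and positive, with finite entropy and Lipschitz score;*

(b) *$d=2$ and $K(x,y)=K_0(x-y)$.*

*In each class, the supremum of $\mathrm{KL}(\rho_T\|\rho^\star_T)/\mathcal L(T)$ over MSBTM solutions is at least $\frac14(e^{\gamma T}-1)$. If $e^{\gamma T}\le cN$, the supremum over the class of the left side of (7) is at least its right side.*

*Moreover, class (a) contains an MSBTM solution with $s_t=\nabla\log\rho_t$ on some interval $[t_1,t_2]$ whose KL error is strictly larger at $t_2$ than at $t_1$.*

**Remark.** Class (a) satisfies assumptions (A.1)–(A.3) of Lu et al. (2023). In the arXiv version of May 2023, their Proposition 1 bounds $\frac d{dt}\mathrm{KL}(\rho_t\|\rho_t^\star)$ by a multiple of the score error at time $t$. The last assertion above shows that this multiplier cannot be finite in general. Estimate (4) is a valid substitute, and its exponent is optimal under their assumptions.

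The proof is given in Appendix A.6.

## 3. Examples

In both examples, $d=1$, $D=1$ and $K(x,y)=-\kappa\,\mathrm{sign}\,y$. A density $\mathcal N(m,w^2)$ then exerts the constant force $\kappa(2\Phi(m/w)-1)$. Under a drift $-\lambda(t)x+v(t)$, such a density stays Gaussian, with

$$
m'=-\lambda m+v,\qquad(w^2)'=2-2\lambda w^2.\tag{8}
$$

### 3.1 Sign interaction in a moving harmonic trap

**Setting.** Fix a smooth function $\epsilon>0$ and a number $\eta>0$. Let $u$ solve

$$
u'=\frac{a^2(u+2\eta)}{4(u+\eta)^2},\qquad u(0)=0,\qquad\text{where }a=\epsilon+\kappa\Delta(u).
$$

The right side is smooth, positive and bounded for $u\ge0$, so $u$ exists on $[0,T]$. Put

$$
w=\frac{2(u+\eta)}a,\qquad m=\frac{wu}2,\qquad\lambda=\frac{1-ww'}{w^2}.
$$

We take $f_t(x)=-\lambda x-\epsilon/2$, the initial law $\mathcal N(0,w(0)^2)$, and the score model $s_t(x)=-(x-m)/w^2-\epsilon$.

**Comparison.** We claim that $\rho_t=\mathcal N(m,w^2)$ solves (TE), with residual $\beta=\epsilon$, and that $\rho^\star_t=\mathcal N(-m,w^2)$. The variance equation in (8) is the definition of $\lambda$. The two densities exert the forces $\pm\kappa\Delta(u)/2$, so $v=a/2$ for $\rho$ and $v=-a/2$ for $\rho^\star$. Both mean equations reduce to

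$$
2(m'+\lambda m)=wu'+\frac uw=\frac{a(u+2\eta)}{2(u+\eta)}+\frac{au}{2(u+\eta)}=a,
$$

which proves the claim.

**Results.** The two means are $u$ standard deviations apart, and $((u+\eta)^2)'\ge a^2/2$. Hence

$$
\|\rho_t-\rho^\star_t\|_1=\Delta(u),\qquad\mathrm{KL}(\rho_t\|\rho^\star_t)=\frac{u^2}2,\qquad u(t)+\eta\ge\frac{[\epsilon+\kappa\Delta(u)]_t}{\sqrt2}.\tag{9}
$$

### 3.2 Sign interaction in a fixed harmonic trap

**Setting.** When $D=I$, the rescaling $X_t\mapsto X_{r^2t}/r$ multiplies $\kappa$ by $r$. It preserves $\kappa^2T$, the loss and all divergences. We may therefore take $\kappa=\sqrt{2\pi}$, so that $\gamma=2$. Let $f(x)=-x$. Then $\rho^\star=\mathcal N(0,1)$ is stationary.

**Comparison.** For a continuous residual $\beta(t)$ that is constant in space, (8) gives the MSBTM solution $\mathcal N(m^\beta_t,1)$, where

$$
(m^\beta)'=g(m^\beta)+\beta,\qquad m^\beta_0=0,\qquad g(m)=-m+2\int_0^me^{-r^2/2}dr.\tag{10}
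$$

Its KL error is $(m_t^\beta)^2/2$. Note that $|g(m)-m|\le|m|^3/3$.

**Results.** Take $\beta=\theta\beta_0$ with $\beta_0\ne0$, and linearize (10). This gives

$$
\lim_{\theta\to0}\frac{(m^\beta_T)^2/2}{[\beta]_T^2}=\frac{\big(\int_0^Te^{T-t}\beta_0(t)\,dt\big)^2}{2[\beta_0]_T^2}.\tag{11}
$$

For $\beta_0(t)=e^{-t}$ the limit is $\frac14(e^{\gamma T}-1)$. In the particle system, sampling noise plays the role of $\beta$, and Appendix A.5 shows that it grows at the same rate.

## 4. Conclusions

For bounded kernels and uniformly elliptic diffusion, the worst-case growth rate of both the score error and the mean field error of MSBTM, measured in KL divergence, is exactly $\kappa^2/\pi$. Smoothness of the coefficients and translation invariance of the kernel do not lower it.

Our results concern the continuous-time transport equation and the diffusing system (1). They do not cover time stepping, training on finitely many samples, or unbounded kernels. We leave open whether antisymmetric kernels have a smaller exponent, and whether the bound for $j$ particles improves to $O((je^{\gamma T}/N)^2)$.

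## Appendix A. Proofs

A *diffusion with field* $h$ is a weak solution of

$$dX=(f_t+\nabla\cdot D_t+\sigma_th_t)\,dt+\sqrt2\,\sigma_t\,dW,$$

where $h$ is a progressively measurable function of the path. We use the same term for systems of particles. For a signed measure $\mu$, put $k_t[\mu](x)=\int k_t(x,y)\mu(dy)$. Thus $P_\star$ has field $k_t[\rho^\star_t]$, and particle $i$ in (1) has field $k_t[\mu^N_t](X^i_t)$. For probability measures $\mu,\mu'$, the Jordan decomposition and (H.2) give

$$
|k_t[\mu-\mu']|\le\kappa\|\mu-\mu'\|_1.\tag{12}
$$

We use the following published facts.

**(F.1) Girsanov's theorem** (Liptser and Shiryaev, 2001, Chapter 7). A bounded field $h'$ and an initial law determine a unique law $P'$. If $P$ is the law of any diffusion with field $h$, then on paths over $[0,t]$,

$$\mathrm{KL}(P\|P')\le\mathrm{KL}(P_0\|P'_0)+\tfrac14\mathbb E_P\int_0^t|h-h'|^2dr.$$

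**(F.2) Superposition** (Bogachev et al., 2021). Let $\rho_t$ be a weakly continuous probability solution of a linear Fokker-Planck equation with diffusion matrix $D$ and Itô drift $B$, both locally integrable for $\rho_t\,dt$. If $\iint(\|D\|+|B\cdot x|)(1+|x|)^{-2}d\rho_t\,dt<\infty$, then the $\rho_t$ are the marginals of a solution of the martingale problem. In particular, an approximate solution is the marginal flow of a diffusion with field $k_t[\rho_t]+\beta_t$.

**(F.3) Entropy inequalities.** We have $\|P-Q\|_1^2\le2\,\mathrm{KL}(P\|Q)$, and $\mathbb E_PG\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^G$ for bounded $G$. The KL divergence is jointly lower semicontinuous and does not increase under measurable maps. In particular, $\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2$ for every event $E$.

**(F.4) Concentration.** A sum $S$ of at most $n$ independent centered Euclidean vectors of norm at most $b$ satisfies $\mathbb P(|S|\ge r)\le2e^{-r^2/(2nb^2)}$ (Pinelis, 1994). Integrating gives $\mathbb Ee^{|S|^2/(4nb^2)}\le3$. The empirical distribution function $F_N$ of $N$ independent samples from $F$ satisfies $\mathbb P(\sup|F_N-F|>r)\le2e^{-2Nr^2}$ (Massart, 1990). Integrating gives $\mathbb E\sup|F_N-F|\le\sqrt{\pi/(2N)}$.

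### A.1 Proof: Lemma 1

**Lemma 1 (Gaussian comparison).** *Let $P,P'$ be the laws on $[0,t]$ of diffusions with the same initial law and bounded fields $h,h'$. Suppose that $|h_r-h'_r|\le a(r)$ for a bounded deterministic function $a$, and put $z=[a]_t/\sqrt2$. Then*

$$\|P-P'\|_1\le\Delta(z)\le[a]_t/\sqrt\pi.$$

*Proof.* Under $P'$, we have $dP/dP'=e^{M-V/2}$, where

$$M=\frac1{\sqrt2}\int_0^t(h-h')\cdot dW,\qquad V=\frac12\int_0^t|h-h'|^2dr\le z^2.$$

Let $G$ be an independent standard normal variable, and put $Z=M+\sqrt{z^2-V}\,G$. For every real $\theta$,

$$\mathbb E\big[e^{\theta Z-\theta^2z^2/2}\,\big|\,M,V\big]=e^{\theta M-\theta^2V/2}.$$

The right side has mean one, so $Z\sim\mathcal N(0,z^2)$. Taking $\theta=1$ and applying Jensen's inequality,

$$\|P-P'\|_1=\mathbb E|e^{M-V/2}-1|\le\mathbb E|e^{Z-z^2/2}-1|=\Delta(z).$$

Finally, $\Delta(z)\le\sqrt{2/\pi}\,z$. ∎

### A.2 Proof: Lemma 2

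**Lemma 2.** *Let $\phi\ge0$ be continuous and nondecreasing. Let $u\ge0$ be bounded and measurable, with $u(t)\le\phi(t)+\sqrt\gamma\,[u]_t$ on $[0,T]$. Then*

$$
\phi(t)+\sqrt\gamma\,[u]_t\le e\Big(\phi(0)e^{\gamma t/2}+\int_0^te^{\gamma(t-r)/2}d\phi(r)\Big)\le e^{1+\gamma t/2}\phi(t).
$$

*Proof.* Define $R(t)\ge1$ by $\log R+1/R=1+\gamma t/2$. Then $R(0)=1$ and $R(t)\le e^{1+\gamma t/2}$. Differentiating gives $((R-1)^2)'=\gamma R^2$ for $t>0$, so $R(t)=1+\sqrt\gamma\,[R]_t$.

Put $U(t)=\phi(0)R(t)+\int_0^tR(t-r)\,d\phi(r)$. By Minkowski's inequality,

$$
\sqrt\gamma\,[U]_t\le\phi(0)\big(R(t)-1\big)+\int_0^t\big(R(t-r)-1\big)d\phi(r)=U(t)-\phi(t).
$$

The function $v=(u-U)_+$ satisfies $u\le U+v$, and hence $v(t)\le\sqrt\gamma\,[v]_t$. Grönwall's inequality for $v^2$ gives $v=0$. Therefore $\phi(t)+\sqrt\gamma\,[u]_t\le U(t)$, and the bound on $R$ finishes the proof. ∎

### A.3 Proof: Proposition 2

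For bounded $u\ge0$, put $\Psi u(t)=[\epsilon+\kappa\Delta(u)]_t/\sqrt2$. Since $0<\Delta'\le\sqrt{2/\pi}$,

$$
(\Psi u-\Psi v)_+(t)\le\sqrt\gamma\,[(u-v)_+]_t.\tag{13}
$$

Picard iteration therefore gives a unique solution of $z=\Psi z$, which is (5).

For the upper bounds, let $\delta(t)=\|\rho_t-\rho^\star_t\|_1$ and $y(t)=[\epsilon+\kappa\delta]_t/\sqrt2$. By (F.2) and (12), $\rho$ and $\rho^\star$ are the marginal flows of diffusions whose fields differ by at most $\epsilon+\kappa\delta$. Lemma 1 and (F.1) give

$$\delta(t)\le\Delta(y(t)),\qquad\mathrm{KL}(\rho_t\|\rho^\star_t)\le y(t)^2/2.$$

The first inequality implies $y\le\Psi y$. By (13) and Lemma 2 with $\phi=0$, we get $y\le z$.

For the lower bounds, take the example of Section 3.1. By (9), $u\ge\Psi u-\eta$, so

$$(z-u)_+(t)\le\eta+\sqrt\gamma\,[(z-u)_+]_t.$$

Lemma 2 gives $u(T)\ge z(T)-\eta e^{1+\gamma T/2}$. Let $\eta\to0$ in (9). ∎

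### A.4 Proof: Proposition 1

(i) Let $Q$ be the law given by (F.2), with field $k_t[\rho_t]+\beta_t$. Let $\widetilde Q$ have field $k_t[\rho_t]$ and initial law $\rho^\star_0$. Put $\delta(t)=\|\rho_t-\rho_t^\star\|_1$.

On paths over $[0,t]$, (F.1) and (F.3) give $\|Q-\widetilde Q\|_1\le\sqrt{\mathcal L(t)/2}$. Lemma 1 and (12) give $\|\widetilde Q-P_\star\|_1\le\sqrt\gamma\,[\delta]_t$. Hence

$$
\delta(t)\le\sqrt{\mathcal L(t)/2}+\sqrt\gamma\,[\delta]_t.\tag{14}
$$

Now apply (F.1) to $Q$ and $P_\star$, followed by Minkowski's inequality and Lemma 2:

$$
\mathrm{KL}(\rho_T\|\rho^\star_T)\le\frac14\Big(\sqrt{\mathcal L(T)}+\kappa[\delta]_T\Big)^2\le\frac\pi4\Big(\sqrt{\mathcal L(T)/2}+\sqrt\gamma\,[\delta]_T\Big)^2\le\frac{\pi e^2}8e^{\gamma T}\mathcal L(T).
$$

Since $\pi e^2/8<3$, this proves (4).

(ii) We first show that, for $z\ge0$,

$$
\sqrt{\pi/2}\,\Delta(z)=\int_0^ze^{-r^2/8}dr\ge\int_0^z(1+r^2)^{-3/2}dr=\frac z{\sqrt{1+z^2}}.
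$$

The difference of the integrands has the sign of $\frac32\log(1+r^2)-r^2/8$, which is concave in $r^2$. It is therefore first positive and then negative. The difference of the integrals vanishes at $0$ and tends to $\sqrt{2\pi}-1>0$, so it is nonnegative throughout.

For small $\tau>0$, choose a smooth $\epsilon>0$ with $[\epsilon]_T^2=\ell$ and $[\epsilon]_\tau^2\ge(1-\tau)\ell$. The solution of (5) satisfies

$$z(\tau)^2\ge\frac{(1-\tau)\ell}2,\qquad(z^2)'\ge\frac{\kappa^2\Delta(z)^2}2\ge\frac{\gamma z^2}{1+z^2}.$$

Thus $(\log z^2+z^2)'\ge\gamma$ on $[\tau,T]$, and

$$z(T)^2e^{z(T)^2}\ge\tfrac12(1-\tau)\,\ell\,e^{\gamma(T-\tau)}.$$

For small $\tau$ the right side exceeds $qe^q$, so $z(T)^2>q$. The example of Section 3.1 has loss $\ell$, and by Appendix A.3 it has $u(T)^2\ge q$ for small $\eta$. Together with (9), this proves (ii).

Finally, let $q\to0$ with $\ell=2qe^{2q-\gamma T}$. Then $q/(2\ell)\to\frac14e^{\gamma T}$. ∎

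### A.5 Proof: Proposition 3

**Upper bound.** The letter $C$ denotes absolute constants, and $\mathbb E$ is expectation under $P^N$, which is exchangeable. For $N=1$, (F.1) and (12) give the bound $\kappa^2T\le\pi(e^{\gamma T}-1)$.

For $N\ge2$, split the indices into a set $A$ of size $\lceil N/2\rceil$ and a set $B$ of size $n=\lfloor N/2\rfloor\ge N/3$. Let $\mu^A_t$ and $\mu^B_t$ be their empirical measures. Let $\widetilde P$ be the law of the system with the same initial law in which every particle has field $k_t[\mu^A_t]$.

Under $\widetilde P$, the particles in $A$ evolve autonomously. Given their paths $X^A$, the particles in $B$ are independent diffusions with the prescribed field $k_t[\mu_t^A]$, because the Girsanov density factorizes. Denote their common time-$t$ law by $\nu_t$. It is a measurable function of $X^A$ on $[0,t]$, and we evaluate this function under $P^N$ as well. For every value of $X^A$, the curve $\nu$ is an approximate solution with

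$$\nu_0=\rho_0^\star,\qquad\beta_t=k_t[\mu^A_t-\nu_t],\qquad|\beta_t|\le2\kappa.$$

*Step 1: the two systems are close in entropy.* Let $v_1,\dots,v_N$ be vectors with pairwise distances at most $2\kappa$ and mean $\bar v$. For a uniformly random subset $A'$ of size $|A|$, the mean $\bar v_{A'}$ has variance

$$
\frac n{|A|(N-1)}\cdot\frac1{2N^2}\sum_{j,l}|v_j-v_l|^2\le\frac{2\kappa^2}N
$$

about $\bar v$. By exchangeability, the sum in (15) below is unchanged when $A$ is replaced by any set of the same size. Average over these sets, and use $v_j=k_t(X^i_t,X^j_t)$ for each $i$. We obtain

$$
\sum_{i=1}^N\mathbb E\big|k_t[\mu^A_t-\mu^N_t](X^i_t)\big|^2\le2\kappa^2.\tag{15}
$$

By (F.1), on paths over $[0,t]$,

$$
\mathrm{KL}(P^N\|\widetilde P)\le\kappa^2t/2.\tag{16}
$$

*Step 2: the residual is small at the particles of $B$.* For $i,j\in B$, put

$$\xi_{ij}=k_t(X^i_t,X^j_t)-k_t[\nu_t](X^i_t),\qquad S_i=\sum_{j\in B\setminus\{i\}}\xi_{ij}.$$

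Each $\xi_{ij}$ has norm at most $2\kappa$. Under $\widetilde P$, given $X^A$ and $X^i$, the terms of $S_i$ are independent and centered. By (F.3), (F.4) and (16),

$$\mathbb E|S_i|^2\le16\kappa^2n\,(\kappa^2t/2+\log3).$$

Since $\mu^A-\mu^B=(N/n)(\mu^A-\mu^N)$, we have

$$\beta_t(X^i_t)=\frac Nn\,k_t[\mu^A_t-\mu^N_t](X^i_t)+\frac{\xi_{ii}+S_i}n.$$

Combining the last two displays with (15) gives

$$
\sum_{i\in B}\mathbb E|\beta_t(X^i_t)|^2\le C\kappa^2(1+\kappa^2t).\tag{17}
$$

*Step 3: the loss of $\nu$ is small.* The function $F=|\beta_t|^2/(4\kappa^2)$ takes values in $[0,1]$ and is determined by $X^A$. Since $e^{-x}\le1-x/2$ on $[0,1]$, conditional independence gives

$$\mathbb E_{\widetilde P}\exp\Big(\frac n2\int F\,d\nu_t-\sum_{i\in B}F(X^i_t)\Big)\le1.$$

By (F.3), (16) and (17),

$$
\mathbb E\int|\beta_t|^2d\nu_t\le\frac2n\sum_{i\in B}\mathbb E|\beta_t(X^i_t)|^2+\frac{4\kappa^4t}n\le\frac{C\kappa^2(1+\kappa^2t)}N.
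$$

The loss of $\nu$ therefore satisfies $\mathbb E\mathcal L(t)\le C(1+\gamma t)^2/N$.

*Step 4: stability.* Inequality (14) holds for each realization of $\nu$. Put $\bar\delta(t)=(\mathbb E\|\nu_t-\rho^\star_t\|_1^2)^{1/2}$ and take $L^2(P^N)$ norms. This gives

$$\bar\delta(t)\le C(1+\gamma t)N^{-1/2}+\sqrt\gamma\,[\bar\delta]_t.$$

The first bound in Lemma 2 yields

$$
\bar\delta(t)^2\le Ce^{\gamma t}/N.\tag{18}
$$

*Step 5: conclusion.* By (F.1) and exchangeability,

$$
\mathrm{KL}(P^N\|P_\star^{\otimes N})\le\frac N{4n}\int_0^T\sum_{i\in B}\mathbb E\big|k_t[\mu^N_t-\rho^\star_t](X^i_t)\big|^2dt.
$$

Decompose

$$k_t[\mu^N_t-\rho^\star_t]=k_t[\mu^N_t-\mu^A_t]+\beta_t+k_t[\nu_t-\rho^\star_t].$$

The first term is controlled by (15), the second by (17), and the third by (12) and (18). The integrand is at most $C\kappa^2(1+\kappa^2t+e^{\gamma t})\le C\gamma e^{\gamma t}$. Integration proves (6).

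**Lower bound.** Take the problem of Section 3.2, with $\kappa=\sqrt{2\pi}$ and $\gamma=2$. We do not optimize constants. Set

$$\alpha=128/\sqrt N,\qquad p=\tfrac14e^{-128^2},\qquad c=p^2/2.$$

If $e^{2T}\le cN$, then $\alpha e^T\le1/2$. Write $\bar X_t=\frac1N\sum_iX^i_t$, and let $E$ be the event $\{\bar X_T\ge\alpha e^T/4\}$. We show that $P^N(E)\ge p$.

Let $P'$ be the law of (1) started from $\mathcal N(\alpha,1)^{\otimes N}$. Under $P'$, define $Y^i$ by

$$dY^i=-Y^idt+\sqrt2\,dW^i,\qquad Y^i_0=X^i_0-\alpha.$$

These are independent stationary processes with marginals $\mathcal N(0,1)$. All particles feel the same interaction force, so $m_t=X^i_t-Y^i_t$ does not depend on $i$. It satisfies $m_0=\alpha$ and

$$
m'=-m+\frac\kappa N\sum_j\mathrm{sign}(Y^j_t+m)=g(m)+\zeta_t,\qquad|\zeta_t|\le2\kappa\sup|F_{N,t}-\Phi|,
$$

where $F_{N,t}$ is the empirical distribution function of the $Y^j_t$. By (F.4), $\mathbb E_{P'}|\zeta_t|\le2\pi/\sqrt N$. By the inequalities of Markov and Chebyshev, the two bounds

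$$\int_0^Te^{-t}|\zeta_t|\,dt\le\frac\alpha4,\qquad\Big|\frac1N\sum_iY^i_T\Big|\le\frac\alpha4$$

hold together with probability at least $1-\pi/16-2^{-10}>1/2$.

On this event, put $v_t=e^{-t}m_t$. As long as $|v-\alpha|\le\alpha/2$, the bound $|g(m)-m|\le|m|^3/3$ gives

$$
|v_t-\alpha|\le\frac13\int_0^te^{2r}|v_r|^3dr+\frac\alpha4\le\frac9{16}\alpha^3e^{2T}+\frac\alpha4\le\frac{25}{64}\alpha<\frac\alpha2.
$$

By continuity this holds up to time $T$. Hence $m_T\ge\alpha e^T/2$, and $E$ occurs. So $P'(E)\ge1/2$.

The density $dP'/dP^N$ is the ratio of the initial densities, and its second moment is $e^{N\alpha^2}=e^{128^2}$. The Cauchy-Schwarz inequality gives $P^N(E)\ge p$.

Under $(\rho^\star)^{\otimes N}$, the variable $\sqrt N\,\bar X_T$ is standard normal, so $E$ has probability at most $\exp(-512e^{2T})$. By (F.3), the divergence in (7) is at least $512\,p\,e^{2T}-\log2$. This proves (7).

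At $T=T_N$, we obtain $\mathbb E\bar X_T^2\ge1024\,c\,p$. Under $P^N$, the same decomposition $X^i=Y^i+m$ holds with $m_0=0$ and $|m|\le\kappa$. All moments of $X^1_t$ are therefore bounded uniformly in $t$ and $N$. Exchangeability now gives $\liminf_N\mathbb E[X^1_{T_N}X^2_{T_N}]>0$. By uniform integrability, weak convergence to $\rho^\star\otimes\rho^\star$ would force the limit $0$. ∎

### A.6 Proof: Proposition 4

We again take $\kappa=\sqrt{2\pi}$, and approximate the problem of Section 3.2 by problems indexed by an integer $M\to\infty$.

*Class (a).* Put $V_M(x)=M^2\log\cosh(x/M)$, and take

$$f^M=-V_M',\qquad K^M(x,y)=-\kappa\tanh(My),\qquad\rho_0^M=e^{-V_M}/Z_M.$$

The density $\rho_0^M$ is even, so it is stationary. Also $|V_M'|\le M$ and $|V_M''|\le1$, so the problem belongs to class (a). Since $V_M\uparrow x^2/2$,

$$\mathrm{KL}(\mathcal N(0,1)\|\rho^M_0)\le\log(Z_M/\sqrt{2\pi})\to0.$$

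The coefficients converge pointwise to those of Section 3.2, with $|f^M(x)|\le|x|$ and $|K^M|\le\kappa$.

*Class (b).* Put $\psi(r)=\sqrt{1+r^2}-1$, and let $e_1$ be the first coordinate vector. Take $\rho^M_0=\mathcal N(0,I)$ and

$$
f^M(x)=\big(-x_1,\,-M(x_2-\psi(x_1))\big),\qquad K_0^M(z)=-\kappa\tanh(Mz_1)\tanh\big(M(z_2-\psi(z_1))\big)\,e_1.
$$

Given a continuous scalar process $\xi$, define its *lift* $X=(\xi,\chi)$ by

$$d\chi=-M(\chi-\psi(\xi))\,dt+\sqrt2\,dW',$$

with independent noise and independent $\chi_0\sim\mathcal N(0,1)$. Variation of constants shows that $\chi_t\to\psi(\xi_t)$ in probability for each $t>0$.

By strict convexity of $\psi$, the quantity $\psi(r)-\psi(r')-\psi(r-r')$ has the sign of $(r-r')r'$. Hence, if $X,X'$ are lifts of $\xi,\xi'$, and if $\xi_t\ne\xi'_t$ and $\xi_t'\ne0$ almost surely, then

$$
K_0^M(X_t-X'_t)\to-\kappa\,\mathrm{sign}(\xi'_t)\,e_1\quad\text{in }L^2.\tag{19}
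$$

*The score error.* Fix a continuous function $\beta(t)$. In either class, let $\rho^{M,\beta}$ solve (MFPE) from $\rho_0^M$ with $f^M$ replaced by $f^M+\beta e_1$. It is positive and smooth in $x$ by parabolic regularity. For the problem with drift $f^M$, the exact solution is $\rho^{M,0}$. The curve $\rho^{M,\beta}$ is an MSBTM solution of that problem, with score model $\nabla\log\rho^{M,\beta}-\beta e_1$ and loss $[\beta]_T^2$.

Let $\xi^\beta$ be the scalar diffusion with marginals $\mathcal N(m^\beta_t,1)$ from (10). In class (a), consider its marginal flow. In class (b), consider the marginal flow of its lift. This flow is an approximate solution of the problem with drift $f^M+\beta e_1$, and its loss tends to zero. In class (a), this follows from dominated convergence and the initial entropy estimate. In class (b), it follows from Jensen's inequality, (19) for two independent copies, and bounded convergence in time.

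The constant in (4) does not depend on $M$. Therefore the first marginal of $\rho^{M,\beta}_T$ converges to $\mathcal N(m^\beta_T,1)$ in total variation. This applies to $\beta=0$ as well, so (F.3) gives

$$
\liminf_M\mathrm{KL}(\rho_T^{M,\beta}\|\rho_T^{M,0})\ge(m^\beta_T)^2/2.\tag{20}
$$

Together with (11), this yields the lower bound $\frac14(e^{\gamma T}-1)$.

*The particle error.* Fix $N$ and $T$ with $e^{2T}\le cN$. Apply (F.1) to compare the particle system of Section 3.2, lifted in class (b), with the particle system of problem $M$. In class (a), the divergence tends to zero by dominated convergence and the initial entropy estimate.

In class (b), the scalar system has a joint density at each time, so (19) applies to all pairs $i\ne j$. The diagonal term changes each field by at most $\kappa/N$. The divergence thus has upper limit at most $\kappa^2T/(4N)\le c$.

In both classes, Pinsker's inequality shows that the probability of $E$, defined through first coordinates, has lower limit at least $p-\sqrt{c/2}=p/2$. Its probability under $(\rho_T^{M,0})^{\otimes N}$ converges to the Gaussian value. By (F.3), the divergence in (7) has lower limit at least $256\,p\,e^{2T}-\log2\ge c\,e^{2T}-\log2$.

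*Growth with an exact score.* In class (a), choose a continuous $\beta_0\ge0$ supported in $[0,1]$ with $[\beta_0]_1=1$. Choose $T>1$ so large that the limit in (11) exceeds $3e^2$. Take $\beta=\theta\beta_0$ with $\theta>0$ small, and then take $M$ large. By (20), the KL error at time $T$ exceeds $3e^2\theta^2$. By (4), the KL error at time $1$ is at most $3e^2\theta^2$. The residual vanishes on $[1,T]$, which proves the last assertion. ∎
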